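\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Fb}{\bar{F}}
\newcommand{\Hh}{\hat{H}}
\newcommand{\Ps}{\mathrm{P}_{\mathrm{s}}}
\allowdisplaybreaks

\begin{document}

\title{A Dichotomy for Broadcast Rate and Leakage in\\ Index Coding With Correlated Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For index coding with arbitrarily correlated memoryless messages on finite alphabets, we determine exactly which side information structures have a broadcast rate that depends only on the joint entropies of the messages. The criterion consists of two combinatorial conditions that can be checked in polynomial time. When they hold, nested binning is optimal for every distribution. This gives single-letter formulas for the broadcast rate and for the leakage rate to a guessing adversary, under both vanishing-error and zero-error decoding. When they fail, two distributions with identical joint entropies have rates whose ratio is at least $3/2-\delta$, for any $\delta>0$, and approximating the rates within a fixed constant is NP-hard. These negative results use distributions without full support and, for leakage, assume subexponentially many guesses.
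\end{abstract}

\section{Introduction}\label{sec:intro}

In index coding \cite{birk,baryossef}, one noiseless transmission has to serve several receivers, each of which already holds some of the messages. Most of the theory concerns independent messages \cite{fundamentals}. There the optimal rate is known for many families of instances, and the instances on which a basic scheme is optimal have sometimes been classified completely \cite{yi}.

Liu et al.\ \cite{liu} asked how much an index code must reveal to an adversary who tries to guess the messages (see \cite{liu2} for an extension). They allowed any joint distribution of the messages and bounded the optimal leakage rate in terms of broadcast rates. Their bounds agree for uniform messages but not in general. Moreover, their vanishing-error upper bound is a broadcast rate with correlated messages, which is itself known only in scattered cases. These include a demand common to all receivers \cite{sgarro}, receivers that want everything they lack \cite{wyner}, degraded side information \cite{timo}, and small instances solved by Miyake and Muramatsu \cite{miyake}. In these cases the answer is an expression in joint entropies. On the other hand, Sun and Jafar \cite{sun} showed that for two receivers with unrelated demands and side information, the joint entropies do not determine the rate. To our knowledge, the boundary between the two behaviors has not been identified.

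Our main contribution is to locate this boundary for all instances, with any number of receivers and any pattern of demands. We call an instance \emph{ordered} if it meets two conditions on which messages each receiver can deduce by imitating the others (Definition~\ref{def:ordered}).

For an ordered instance and any distribution, the broadcast rate is the length of a longest path whose edge weights are conditional entropies (Theorem~\ref{thm:ordered}). The converse is the familiar genie-aided bound \cite{baryossef,sun}. The new part is a binning scheme that attains it. The bins are nested, and the order of nesting is computed from the distribution. The same argument gives both leakage rates exactly whenever the subproblem on the guessed messages is ordered and the number of guesses has an exponential growth rate, possibly zero.

Every other instance contains one of two small decoding patterns, and each pattern can express a two-player game (Theorem~\ref{thm:unordered}). As a result, the joint entropies leave the rates undetermined by a factor of $3/2$, and approximating the rates from the distribution is NP-hard, even though the instance is fixed. It is also NP-hard to tell whether the vanishing-error leakage rate is zero. Here the distributions have zeros, and the adversary makes subexponentially many guesses.

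The classification is explicit in natural special cases. Exactly $209$ of the $218$ unicast instances with four messages are ordered. A unicast instance with symmetric side information is ordered iff its graph has no induced four-vertex path and no induced pair of disjoint edges.

\section{System Model and Problem Formulation}\label{sec:model}

{\it Notation:} We write $[n]=\{1,\ldots,n\}$, $[u]^+=\max\{u,0\}$ and $X_S=(X_j,j\in S)$. Logarithms have base $2$. Entropy under a distribution $\pi$ is $H_\pi$, and $\pi\ll p$ means that the support of $\pi$ lies in that of $p$.

The messages $X_1,\ldots,X_n$ have finite alphabets and joint distribution $p$, which need not have full support. The server observes $t$ independent copies $X^t_{[n]}$. An \emph{instance} $\Gc$ is a list of $m$ receivers. Receiver $k$ knows $X^t_{A_k}$ and wants $X^t_{w(k)}$, where $w(k)\notin A_k$, and is written $(w(k)|A_k)$. A message may be wanted by several receivers or by none, and a user with several requests is treated as several receivers. The instance is \emph{unicast} if $m=n$ and $w(k)=k$, which is the setting of \cite{liu}.

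A code consists of a possibly stochastic encoder, which maps $X^t_{[n]}$ to $Y\in[M]$, and one deterministic decoder for each receiver. It is an $\epsilon$-code if the probability that some receiver errs is at most $\epsilon$. The vanishing-error and zero-error broadcast rates are
\begin{align*}
\Rc&=\lim_{\epsilon\to0}\liminf_{t\to\infty}\ \inf_{\epsilon\text{-codes}}\ t^{-1}\log M,\\
\rho&=\liminf_{t\to\infty}\ \inf_{0\text{-codes}}\ t^{-1}\log M.
\end{align*}
For $Q\subseteq[n]$, the subproblem $\Gc[Q]$ has the messages in $Q$ and the receivers $(w(k)|A_k\cap Q)$ with $w(k)\in Q$.

{\textbf{Preliminaries on closed sets:}}
A set $T$ of messages is \emph{closed} if $A_k\subseteq T$ implies $w(k)\in T$ for every $k$. The \emph{closure} of a set is obtained by repeatedly adding $w(k)$ once $A_k$ is present. For unicast instances this operator was studied by Gadouleau \cite{gadouleau}. Two tuples of message sequences are adjacent in the confusion graph \cite{alon} iff the set of messages on which they agree is not closed. A set of tuples is \emph{independent} if no two of its members are adjacent.

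Receiver $k$ is \emph{redundant} if $w(k)$ lies in the closure of $A_k$ formed with the other receivers only. It can then decode by running their decoders. Deleting it therefore changes neither the closed sets nor the best error probability of any encoder. Throughout, we delete redundant receivers one at a time from $\Gc$, and likewise from $\Gc[Q]$, until none remain. A unicast instance has none.

Let $F_k$ be the closure of $A_k$, that is, the messages that receiver $k$ can obtain by running the decoders of the code. Let $\Fb_k$ be its complement. For a message $j$, let
\[
B_j=\{k: j\notin F_k\}
\]
be the set of receivers that are blind to $j$.

\begin{definition}\label{def:ordered}
An instance is \emph{ordered} if the following hold for all receivers $k,l$ and all messages $j$.
\begin{enumerate}
\item[(O1)] If $w(l)\notin F_k$, then $F_k\subseteq F_l$.
\item[(O2)] If $j\notin A_l$, then $B_j\subseteq B_{w(l)}$ or $B_{w(l)}\subseteq B_j$.
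\end{enumerate}
Otherwise it is \emph{unordered}.
\end{definition}

Both conditions can be tested in time polynomial in $n$ and $m$. Corollary~\ref{cor:dichotomy} will show that the outcome does not depend on which redundant receivers were deleted.

{\textbf{Leakage to a guessing adversary:}}
We use the measure of \cite{liu}. The adversary knows $X^t_P$ and makes at most $c(t)\ge1$ guesses of $X^t_Q$, where $Q=[n]\setminus P$. We assume that
\[
\theta=\lim_{t\to\infty}t^{-1}\log c(t)
\]
exists and is finite. Let $\Ps(X^t_P)$ and $\Ps(X^t_P,Y)$ be the best probabilities of success without and with the codeword. The leakage of a code is
\[
L=\log\frac{\Ps(X^t_P,Y)}{\Ps(X^t_P)}.
\]
Each value of $Y$ contributes at most $\Ps(X^t_P)$ to $\Ps(X^t_P,Y)$, so $0\le L\le\log M$. The leakage rates $\Lc$ and $\lambda$ are defined like $\Rc$ and $\rho$, respectively, with $L$ in place of $\log M$.

\section{Broadcast Rate and Leakage With Correlated Messages}\label{sec:main}

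\subsection{Rates Under Ordered Side Information}

A \emph{chain} is a sequence of receivers $k_1,\ldots,k_\ell$, possibly empty, with $F_{k_1}\subsetneq\cdots\subsetneq F_{k_\ell}$. With the convention $F_{k_0}=\emptyset$, its \emph{weight} under $\pi$ is
\begin{align}
\sum_{i=1}^{\ell}H_\pi\big(X_{F_{k_i}}\,\big|\,X_{A_{k_i}},X_{F_{k_{i-1}}}\big).\label{eq:weight}
\end{align}
Let $\Lambda(\pi)$ be the largest weight of a chain of $\Gc$. Let $\Lambda_Q(\pi)$ be the same quantity for $\Gc[Q]$, with every entropy further conditioned on $X_P$. Define
\begin{align*}
C(\pi)&=H_\pi(X_Q|X_P)-\Lambda_Q(\pi),\\
E_0&=\min_{\pi\ll p}\big\{D(\pi\|p)+[H_\pi(X_Q|X_P)-\theta]^+\big\},\\
E_1&=\min_{\pi\ll p}\big\{D(\pi\|p)+[C(\pi)-\theta]^+\big\}.
\end{align*}
For $\theta=0$ we have $E_0=-\log\sum_{x_P}\max_{x_Q}p(x_{[n]})$.

\begin{theorem}\label{thm:ordered}
Let $p$ be any distribution. If $\Gc$ is ordered, then
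\begin{align}
\Rc=\Lambda(p),\qquad \rho=\max_{\pi\ll p}\Lambda(\pi).\label{eq:rates}
\end{align}
If $\Gc[Q]$ is ordered, then
\begin{align}
\Lc=\big[E_0-[C(p)-\theta]^+\big]^+,\qquad \lambda=E_0-E_1.\label{eq:leak}
\end{align}
\end{theorem}

We treat both statements together, taking $P=\emptyset$ for \eqref{eq:rates}. Until the end of the proof, closed sets, chains and the sets $A_k,F_k,B_j$ refer to the ordered instance $\Gc[Q]$. Fix a distribution $\pi$ and write $\Hh(S|T)=H_\pi(X_S|X_T,X_P)$.

The code follows a schedule in the spirit of Mirsky's layering of a partial order \cite{mirsky}. Let $e_k$ be the largest weight of a chain ending in receiver $k$, and put
\[
s_j=\max_{k\in B_j}e_k,
\]
with $s_j=0$ if $B_j=\emptyset$. Message $j$ will enter the transmitted bins at time $s_j$. Up to time $e_l$, the bins then involve only messages in $F_l$. The next lemma shows that this leaves enough time to detect every error.

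\begin{lemma}\label{lem:schedule}
Let $A_l\subseteq T$ and $w(l)\notin T$. Then some $j\in F_l\setminus T$ satisfies $e_l-s_j\ge\Hh(F_l|T)$.
\end{lemma}

\begin{IEEEproof}
List $F_l\setminus A_l$ in the order in which its elements are added to the closure of $A_l$. Suppose that $j$ is added by receiver $i$ and that $j'$ is added later. Then $w(i)=j$ and $j'\notin A_i$. By (O2), one of $B_j$ and $B_{j'}$ contains the other. The set $F_l\setminus T$ lies in $F_l\setminus A_l$ and contains $w(l)$. Hence it has an element $j$ with $B_j\subseteq B_{j'}$ for all $j'\in F_l\setminus T$.

If $B_j=\emptyset$, then $e_l-s_j=e_l\ge\Hh(F_l|A_l)\ge\Hh(F_l|T)$.

Otherwise choose $k\in B_j$ with $e_k=s_j$. By the choice of $j$, the set $F_k$ is disjoint from $F_l\setminus T$. In particular $w(l)\notin F_k$, so (O1) gives $F_k\subsetneq F_l$. It follows that $F_k\subseteq T$. Appending $l$ to a heaviest chain ending in $k$ gives
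\[
e_l\ge e_k+\Hh(F_l|A_l\cup F_k)\ge s_j+\Hh(F_l|T),
\]
as required.
\end{IEEEproof}

Now let $\pi$ be a type of length $t$, and fix $x^t_P$ of the corresponding marginal type. The \emph{shell} $\Tc$ consists of all $x^t_Q$ such that $x^t_{[n]}$ has type $\pi$. We use the following standard facts \cite{ck}. There are polynomially many types, and a type $\pi\ll p$ occurs with probability $2^{-tD(\pi\|p)+O(\log t)}$. Given the type and $x^t_P$, the tuple $X^t_Q$ is uniform on $\Tc$, and $|\Tc|=2^{tH_\pi(X_Q|X_P)+O(\log t)}$. Within $\Tc$, a given $x^t_T$ is compatible with at most $2^{t\Hh(S|T)}$ values of $x^t_S$. All error terms are uniform in $\pi$.

\begin{lemma}\label{lem:shell}
Every independent subset of $\Tc$ has at most $2^{tC(\pi)}$ elements. Moreover, $\Tc$ can be partitioned into $M_\pi\le2^{t\Lambda_Q(\pi)+O(\log t)}$ independent sets.
\end{lemma}

\begin{IEEEproof}
Two members of an independent set that agree on $A_k$ also agree on $F_k$. Take a heaviest chain. A member of the set is specified by choosing its restriction to $A_{k_i}$ given its restriction to $F_{k_{i-1}}$, for $i=1,\ldots,\ell$, and finally the whole tuple given its restriction to $F_{k_\ell}$. The logarithm of the number of choices is at most $t$ times
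\[
\sum_{i=1}^{\ell}\Hh(A_{k_i}|F_{k_{i-1}})+\Hh(Q|F_{k_\ell}).
\]
Since $A_{k_i}\cup F_{k_{i-1}}\subseteq F_{k_i}$, the chain rule shows that this equals $C(\pi)$.

For the second claim, assign to each $x^t_Q$ a label made of the following bits, each given by an independent uniformly random function.
\begin{enumerate}
\item For each integer $\tau$ with $1\le\tau\le t\Lambda_Q(\pi)$, one bit that is a function of $x^t_{S_\tau}$, where $S_\tau=\{j\in Q:ts_j<\tau\}$.
\item For each receiver $l$, a further $n+2$ bits that are functions of $x^t_{F_l}$.
\end{enumerate}
Fix $x^t_Q\in\Tc$ and a set $T$ that is not closed. Choose $l$ with $A_l\subseteq T$ and $w(l)\notin T$, and take $j$ from Lemma~\ref{lem:schedule}. Every $j'\notin F_l$ has $s_{j'}\ge e_l$. Therefore
\[
j\in S_\tau\subseteq F_l\qquad\text{whenever } ts_j<\tau\le te_l,
\]
and there are at least $t\Hh(F_l|T)-1$ such integers $\tau$.

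Consider the members of $\Tc$ that agree with $x^t_Q$ exactly on $T$. They have at most $2^{t\Hh(F_l|T)}$ distinct restrictions to $F_l$, and each restriction differs from $x^t_{F_l}$ in message $j$. The bits indexed by the above $\tau$, and the $n+2$ bits of receiver $l$, depend only on this restriction. Each of them matches the bit of $x^t_Q$ with probability $1/2$, independently. Hence the probability that one of these members has the label of $x^t_Q$ is at most
\[
2^{t\Hh(F_l|T)}\cdot2^{-t\Hh(F_l|T)+1}\cdot2^{-n-2}=2^{-n-1}.
\]
Summing over $T$, the tuple $x^t_Q$ shares its label with an adjacent member of $\Tc$ with probability at most $1/2$.

Thus, for some labeling, at least half of the members of $\Tc$ share their label with no adjacent member. Among these, the tuples with any one label form an independent set. So there is an independent set $\mathcal I\subseteq\Tc$ with
\[
|\mathcal I|\ge|\Tc|\,2^{-t\Lambda_Q(\pi)-m(n+2)-1}.
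\]
The permutations of $[t]$ that fix $x^t_P$ act transitively on $\Tc$ and preserve adjacency. Take $\lceil(1+\ln|\Tc|)|\Tc|/|\mathcal I|\rceil$ independent random images of $\mathcal I$. The expected number of uncovered members of $\Tc$ is less than one, so some choice covers $\Tc$. Removing overlaps gives the partition.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bounds in \eqref{eq:rates} and \eqref{eq:leak}]
Given that the type is $\pi$, an adversary without the codeword succeeds with probability at most $\min\{1,c(t)/|\Tc|\}$. Equality holds if it spends all its guesses on this type. As there are polynomially many types,
\begin{align}
\Ps(X^t_P)=2^{-tE_0+o(t)}.\label{eq:prior}
\end{align}
Call a type $\pi\ll p$ \emph{typical} if it is within $t^{-1/3}$ of $p$ in total variation. The type is typical with probability tending to one.

Our first code sends the type, the sequence $x^t_P$, and the index of the cell containing $x^t_Q$ in the partition of Lemma~\ref{lem:shell}. It makes no errors. Our second code does the same for typical types and otherwise sends one failure symbol. Its error probability vanishes. For $P=\emptyset$, counting codewords and using the continuity of $\Lambda$ gives the upper bounds in \eqref{eq:rates}.

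Under the first code, the adversary uses at most $M_\pi$ lists on each shell. Given the type, it succeeds with probability at most
\[
\min\{1,M_\pi c(t)/|\Tc|\}\le2^{-t[C(\pi)-\theta]^++o(t)}.
\]
Averaging over types gives $\Ps(X^t_P,Y)\le2^{-tE_1+o(t)}$. Under the second code, the failure symbol contributes at most $\Ps(X^t_P)$, so
\[
\Ps(X^t_P,Y)\le2^{-t[C(p)-\theta]^++o(t)}+\Ps(X^t_P).
\]
Dividing by \eqref{eq:prior} gives the upper bounds in \eqref{eq:leak}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bounds in \eqref{eq:rates} and \eqref{eq:leak}]
Take any code. As observed in \cite{liu}, for fixed $y$ and $x^t_P$, the tuples $x^t_Q$ on which all decoders are correct form an independent set. By Lemma~\ref{lem:shell}, at most $2^{tC(\pi)}$ of them lie in the shell of type $\pi$.

Let $q_\pi$ be the probability that the type is $\pi$ and no receiver errs. The adversary may guess $c(t)$ of these tuples at random, or all of them if there are fewer. Hence
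\begin{align}
\Ps(X^t_P,Y)\ge q_\pi\min\{1,c(t)2^{-tC(\pi)}\}.\label{eq:conv1}
\end{align}
If $P=\emptyset$, at most $M2^{tC(\pi)}$ members of $\Tc$ can be decoded correctly, so
\begin{align}
q_\pi\le\Pr\{\text{type }\pi\}\cdot M\,2^{-t\Lambda(\pi)+O(\log t)}.\label{eq:conv2}
\end{align}
For a $0$-code, $q_\pi=\Pr\{\text{type }\pi\}$ for every $\pi$. Optimizing \eqref{eq:conv1} and \eqref{eq:conv2} over types, and using \eqref{eq:prior}, gives the lower bounds on $\lambda$ and $\rho$. For an $\epsilon$-code with $\epsilon<1$ and large $t$, some typical type has $q_\pi\ge2^{-O(\log t)}$. Using this type, together with $L\ge0$, gives the lower bounds on $\Lc$ and $\Rc$.
\end{IEEEproof}

\begin{example}\label{ex:liu}
The example of \cite{liu} is $(1|4),(2|3),(3|2),(4|1)$ with $P=\{4\}$. The messages are independent bits, $X_1$ has probabilities $(1/4,3/4)$, and the others are uniform. The subproblem has $F_1=\{1\}$ and $F_2=F_3=Q$, so it is ordered, and $C(\pi)=\min_{j\in\{2,3\}}H_\pi(X_j|X_1,X_4)$. Take $\theta=0$. Then $E_0=4-\log3$. Also $E_1=C(p)=1$, because $D(\pi\|p)\ge1-C(\pi)$. Hence $\Lc=\lambda=3-\log3$, which closes both gaps left in that example.
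\end{example}

\begin{remark}
It was asked in \cite{liu} whether the leakage rates depend on $c(t)$. By \eqref{eq:leak}, $\Lc$ does. Take $(1|2),(2|1)$ with $P=\emptyset$ and two independent Bernoulli$(0.1)$ messages, so that $C(p)\approx0.469$. At $\theta=0$ we have $E_0\approx0.304$ and $\Lc=0$. At $\theta=C(p)$ we have $\Lc=E_0>0$.
\end{remark}

\subsection{Rates Under Unordered Side Information}

In the next theorem the instance is fixed. In its computational statements, the input is the distribution $p$, given as a table of rational numbers. The \emph{four rates} are $\Rc,\rho,\Lc$ and $\lambda$.

\begin{theorem}\label{thm:unordered}
There is an absolute constant $\gamma>0$ such that the following hold whenever $\Gc[Q]$ is unordered and $\theta=0$.
\begin{enumerate}
\item[(a)] For every $\delta>0$ there are distributions $p_0,p_1$ with $H_{p_0}(X_S)=H_{p_1}(X_S)$ for all $S\subseteq[n]$, such that the four rates equal $1$ under $p_0$ and are at least $3/2-\delta$ under $p_1$.
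\item[(b)] It is NP-hard to distinguish the case that the four rates equal $\log6$ from the case that they are all at least $\log6+\gamma$.
\item[(c)] It is NP-hard to distinguish $\Lc=0$ from $\Lc\ge\gamma$.
\end{enumerate}
\end{theorem}

All our distributions make $X_P$ constant, so we may assume that $Q=[n]$. The messages are built from six \emph{components}.
\begin{itemize}
\item Two \emph{questions} $U_1,U_2$ have any joint distribution.
\item Two \emph{answers} are $Z_2$ and $Z_1=\phi_{U_1U_2}(Z_2)$. Here $Z_2$ is uniform on $b$ values and independent of the questions, and each map $\phi_{u_1u_2}$ takes every value in $\mathbb Z_a$ equally often. Thus $Z_1$ is also uniform and independent of the questions.
\item Two \emph{pads} $K_1\in\mathbb Z_a$ and $K_2\in\mathbb Z_b$ are uniform and independent of each other and of the rest.
\end{itemize}
We consider two patterns of demands, where an arrow means that the right side must be decoded from $Y$ and the left side. In \emph{Pattern~I} we set $K_2=0$ and require
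\[
(U_1,Z_1)\to K_1,\qquad (U_2,K_1)\to Z_2.
\]
In \emph{Pattern~II} we require
\begin{gather*}
(U_1,Z_1,K_2)\to K_1,\qquad (U_2,Z_2,K_1)\to K_2,\\
(U_1,U_2,K_1,K_2)\to Z_2.
\end{gather*}

\begin{lemma}\label{lem:embed}
If $\Gc$ is unordered, each message can be defined as a tuple of components, by a rule depending only on $\Gc$, so that the demands of $\Gc$ are equivalent to one of the two patterns. That is, every encoder has the same best error probability in both problems. Each component of the pattern occurs in some message, and each message containing $Z_i$ contains $U_i$.
\end{lemma}

\begin{IEEEproof}
To \emph{place} a component in a set of messages means to include it in exactly those messages. It \emph{creates a demand} at a receiver if it occurs in the wanted message and in no known message. We use three observations.

(i) Since $F_k$ is closed, a receiver that wants a message in $\Fb_k$ knows a message in $\Fb_k$. So a component placed in $\Fb_k$ creates no demand.

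(ii) Let $N_k$ be the complement of the closure of $A_k$ formed without receiver $k$. Then $\Fb_k\subseteq N_k$ and $A_k\cap N_k=\emptyset$. Also $w(k)\in N_k$, because $k$ is not redundant. Any other receiver that wants a message in $N_k$ knows a message in $N_k$. So a component placed in $N_k$ creates a demand at $k$ and nowhere else.

(iii) If $F_k\not\subseteq F_l$, then $A_k\not\subseteq F_l$, so receiver $k$ knows a message in $\Fb_l$.

\emph{Case 1: (O1) fails.} Take $k,l$ with $w(l)\in\Fb_k$ and $F_k\not\subseteq F_l$. Place
\begin{gather*}
U_1\text{ and }Z_1\text{ in }\Fb_l,\\
U_2\text{ in }\Fb_k,\qquad Z_2\text{ in }\{w(l)\},\qquad K_1\text{ in }N_k.
\end{gather*}
The only demands are for $K_1$ at receiver $k$ and for $Z_2$ at the receivers that want $w(l)$. Receiver $k$ knows $(U_1,Z_1)$ by (iii). It knows nothing else, because the other components lie inside $N_k$. By (i), every receiver that wants $w(l)$ knows $(U_2,K_1)$. Receiver $l$ knows nothing else, because $A_l$ avoids $\Fb_l$ and $w(l)$. The other receivers that want $w(l)$ can use its decoder. This is Pattern~I.

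\emph{Case 2: (O1) holds and (O2) fails.} There are receivers $l,k,k'$ and messages $j_1\notin A_l$ and $j_2=w(l)$ such that
\[
j_1\in F_k\setminus F_{k'},\qquad j_2\in F_{k'}\setminus F_k.
\]
Let $i$ be any receiver that wants $j_2$. It knows a message in $\Fb_k$ by (i). By (O1) we have $F_k\subseteq F_i$, and hence $F_i\not\subseteq F_{k'}$. So it also knows a message in $\Fb_{k'}$ by (iii). In particular, no receiver can add $j_2$ while the closure $F_{k'}$ is being formed. Therefore $j_2\in A_{k'}$. By symmetry, every receiver that wants $j_1$ knows a message in $\Fb_k$ and a message in $\Fb_{k'}$, and $j_1\in A_k$. Place
\begin{gather*}
U_1\text{ in }\Fb_{k'},\qquad Z_1\text{ in }\{j_1\},\qquad K_2\text{ in }N_{k'},\\
U_2\text{ in }\Fb_{k},\qquad Z_2\text{ in }\{j_2\},\qquad K_1\text{ in }N_{k}.
\end{gather*}
Receiver $k$ knows $(U_1,Z_1,K_2)$ through $j_1$. It knows nothing else, because the other components lie inside $N_k$, and it demands $K_1$. Likewise, receiver $k'$ knows exactly $(U_2,Z_2,K_1)$ and demands $K_2$. The remaining demands are for $Z_1$ and $Z_2$, at the receivers that want $j_1$ or $j_2$. All of these know $(U_1,U_2,K_1,K_2)$. Receiver $l$ knows nothing else and demands $Z_2$. The others can use its decoder, since $Z_1$ is a function of $(U_1,U_2,Z_2)$. This is Pattern~II.
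\end{IEEEproof}

The components also define a game. Two players who cannot communicate receive $U_1$ and $U_2$, respectively, and win if their replies satisfy $z_1=\phi_{U_1U_2}(z_2)$. Let $\omega_t$ be their best probability of winning all of $t$ independent copies played in parallel. Shared or private randomness does not increase $\omega_t$.

\begin{lemma}\label{lem:game}
Let $\kappa\ge0$ satisfy $\omega_t\le2^{-\kappa t}$ for all $t$. Then every $\epsilon$-code for either pattern satisfies
\[
I(X^t_{[n]};Y)\ge t(\log b+\kappa/3)-O(1+\epsilon t),
\]
where the implied constant depends only on $b$. If $U_1$ and $U_2$ are independent, $\kappa/3$ can be replaced by $\kappa/2$.
\end{lemma}

\begin{IEEEproof}
In this proof each component stands for its sequence of length $t$, and $X$ stands for all components together. The symbol $\lesssim$ hides terms $O(1+\epsilon t)$ arising from Fano's inequality. Put $K=(K_1,K_2)$, $J=(Y,K)$ and $\Delta=I(X;Y)-t\log b$. In both patterns,
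\begin{align}
H(Z_1,Z_2|U_1,U_2,J)\lesssim0.\label{eq:fano}
\end{align}

First, the chain rule gives
\begin{align*}
I(X;Y)\ge{}&I(K_1;Y|U_1,Z_1,K_2)+I(U_2;Y|U_1,Z_1,K)\\
&+I(Z_2;Y|U_1,U_2,Z_1,K).
\end{align*}
Up to Fano terms, the first and third terms are $t\log a$ and $t\log(b/a)$. The second equals $I(U_2;Z_1,J|U_1)$, because $(Z_1,K)$ is independent of the questions. Expanding it and using \eqref{eq:fano}, we get
\begin{align}
I(U_2;J|U_1)+H(Z_1|U_1,J)\lesssim\Delta.\label{eq:one}
\end{align}

Second, we have
\[
I(X;Y)=I(U_2,Z_2,K;Y)+I(U_1;Y|U_2,Z_2,K).
\]
The second demand of either pattern shows that the first term is at least $t\log b$, up to a Fano term. The last term equals $I(U_1;Z_2,J|U_2)$. As before,
\begin{align}
I(U_1;J|U_2)+H(Z_2|U_2,J)\lesssim\Delta.\label{eq:two}
\end{align}

Third, $I(X;Y)\ge I(U_1,U_2;Y|K)+I(Z_2;Y|U_1,U_2,K)$, and so
\begin{align}
I(U_1,U_2;J)\lesssim\Delta.\label{eq:three}
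\end{align}

Now define
\[
\Sigma=I(U_1,U_2;J)+H(Z_1|U_1,J)+H(Z_2|U_2,J).
\]
Adding \eqref{eq:one}--\eqref{eq:three} gives $\Sigma\lesssim3\Delta$. For independent questions we have $I(U_1;J)\le I(U_1;J|U_2)$, so \eqref{eq:one} and \eqref{eq:two} alone give $\Sigma\lesssim2\Delta$.

It remains to show that $\Sigma\ge\kappa t$. Let $\mu$ be the joint law of $(J,U_1,U_2,Z_1,Z_2)$. Let the players share a sample $v$ of $J$, drawn independently of their questions, and let player $i$ reply according to $\mu(z_i|u_i,v)$. The resulting law is
\[
\nu=\mu(v)\,\mu(u_1,u_2)\,\mu(z_1|u_1,v)\,\mu(z_2|u_2,v).
\]
Direct expansion gives $D(\mu\|\nu)=\Sigma-H(Z_1,Z_2|U_1,U_2,J)$. The players win at every point in the support of $\mu$. By Jensen's inequality,
\[
\omega_t\ge\mathbb E_\mu[\nu/\mu]\ge2^{-D(\mu\|\nu)}\ge2^{-\Sigma},
\]
which completes the proof.
\end{IEEEproof}

To pass from mutual information to the four rates, write $H=H(X_{[n]})$ and $H_\infty=-\log\max_xp(x)$. Jensen's inequality gives $\Ps(Y)\ge2^{-H(X^t_{[n]}|Y)}$, while the success probability without $Y$ is at most $c(t)2^{-tH_\infty}$. Hence
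\begin{align}
L\ge I(X^t_{[n]};Y)-t(H-H_\infty)-\log c(t).\label{eq:LI}
\end{align}
If $p$ is uniform on its support, then $H=H_\infty$. In that case Lemma~\ref{lem:game}, \eqref{eq:LI} and $L\le\log M$ bound all four rates from below by $\log b+\kappa/3$, or by $\log b+\kappa/2$ for independent questions. Taking $\kappa=0$, we see that all four equal $\log b$ if there is a $0$-code with $t=1$ and $M=b$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:unordered}(a)]
The answers here form a matching problem in the sense of Sun and Jafar \cite{sun}, who compared structured and unstructured matchings with equal entropies. Let $U_1,U_2$ be independent and uniform on $\mathbb F_2^r$, and let $a=b=2$. For $\sigma\in\{0,1\}$, let $p_\sigma$ be the distribution that Lemma~\ref{lem:embed} produces from
\[
Z_1=Z_2+\sigma\langle U_1,U_2\rangle.
\]
Any set of messages amounts to a set of components that contains $U_i$ wh$\,$enever it contains $Z_i$. If it contains both answers, then $Z_1$ is determined by its other members and can be dropped. The components that remain are independent and uniform. So every $X_S$ is uniform on a set whose size does not depend on $\sigma$.

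For $\sigma=0$, the bit $Y=Z_2+K_1+K_2$ meets all demands of either pattern, and the four rates equal $1$.

For $\sigma=1$, let the players use functions $f$ and $g$ with values in $\mathbb F_2^t$. Expanding the winning event into parities, as in \cite{cleve}, shows that its probability is
\[
2^{-t}\sum_{S\subseteq[t]}\mathbb E\prod_{i\in S}(-1)^{f_i(U_1^t)+g_i(U_2^t)+\langle U_{1,i},U_{2,i}\rangle}.
\]
Condition on the questions outside $S$. The matrix $((-1)^{\langle u,u'\rangle})$ indexed by $\mathbb F_2^{r|S|}$ has operator norm $2^{r|S|/2}$, so the expectation is at most $2^{-r|S|/2}$. Thus $\omega_t\le((1+2^{-r/2})/2)^t$. By Lemma~\ref{lem:game}, the four rates are at least $\frac32-\frac12\log(1+2^{-r/2})$. Now take $r$ large.
\end{IEEEproof}

The other two parts rely on the following known results. By Petrank \cite{petrank}, there is $\eta>0$ such that it is NP-hard to distinguish $3$-colorable graphs from graphs in which every $3$-coloring leaves at least a fraction $\eta$ of the edges monochromatic. We call the latter graphs \emph{$\eta$-far}. By Raz \cite{raz}, a two-player game with $\omega_1\le1-\eta'<1$ satisfies $\omega_t\le2^{-\kappa t}$ for all $t$, where $\kappa>0$ depends only on $\eta'$ and the sizes of the answer alphabets.

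\begin{IEEEproof}[Proof of Theorem~\ref{thm:unordered}(b) and (c)]
Given a graph, let $U_2$ be a uniform edge and $U_1$ a uniform endpoint of it. Let $Z_2$ be a uniform assignment of two distinct colors in $\mathbb Z_3$ to the two endpoints, taken in a fixed order. Let $Z_1$ be the color that $Z_2$ gives to $U_1$. Thus $a=3$ and $b=6$. The resulting $p$ is uniform on its support, and its table can be written in polynomial time because $n$ is fixed.

Suppose that the graph has a proper coloring $\chi$. Let $g$ be the unique permutation of $\mathbb Z_3$ that turns the restriction of $\chi$ to $U_2$ into $Z_2$, and put $g'(\cdot)=g(\cdot)+K_1$. Number the six permutations by $\mathbb Z_6$, and send the number of $g'$ plus $K_2$. All demands of both patterns are met.
\begin{itemize}
\item From $(U_1,Z_1,K_2)$ one finds $g'$, and then $K_1=g'(\chi(U_1))-Z_1$.
\item From $(U_2,K_1,K_2)$ one finds $g'$, then $g$, and then $Z_2$.
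\item From $(U_2,Z_2,K_1)$ one finds $g$, then $g'$, and then $K_2$.
\end{itemize}
Hence the four rates equal $\log6$.

Suppose instead that the graph is $\eta$-far. The first player's strategy is a coloring, and on a monochromatic edge the players lose for at least one of the two endpoints. So $\omega_1\le1-\eta/2$, and Raz's theorem provides an absolute constant $\kappa>0$. Lemma~\ref{lem:game} now gives (b) with $\gamma=\kappa/3$.

For (c), append to $U_1$ an independent variable $V$ that takes one value with probability $1/2$ and $36$ others with probability $1/72$ each. This leaves $\omega_t$ unchanged and makes $H-H_\infty=\log6$. For an $\eta$-far graph, Lemma~\ref{lem:game} and \eqref{eq:LI} give $\Lc\ge\gamma$.

For a $3$-colorable graph, fix $\delta>0$. Apply the above code to each letter if the message tuple has probability at most $2^{-t(H-\delta)}$, and send a failure symbol otherwise. The error probability vanishes. The $6^t$ ordinary codewords contribute at most
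\[
6^tc(t)2^{-t(H-\delta)}=c(t)2^{-t(H_\infty-\delta)}
\]
to $\Ps(Y)$. The failure symbol contributes at most the success probability without $Y$, and that probability is at least $2^{-tH_\infty}$. Hence $L\le\log(1+c(t)2^{t\delta})$. Since $\delta$ is arbitrary, $\Lc=0$.
\end{IEEEproof}

\subsection{The Dichotomy and Its Special Cases}

\begin{corollary}\label{cor:dichotomy}
For any instance $\Gc$, the following are equivalent.
\begin{enumerate}
\item $\Gc$ is ordered.
\item $\Rc=\Lambda(p)$ for every $p$.
\item $\Rc$ is a function of $(H(X_S),S\subseteq[n])$.
\end{enumerate}
Unless $\mathrm P=\mathrm{NP}$, they are also equivalent to $\Rc$ being computable from $p$ in polynomial time within every fixed additive error. Moreover, every subproblem of an ordered instance is ordered, so \eqref{eq:leak} then holds for every $P$.
\end{corollary}

\begin{IEEEproof}
Theorem~\ref{thm:ordered} shows that 1) implies 2). Statement 2) implies 3) and gives a polynomial-time algorithm. If 1) fails, Theorem~\ref{thm:unordered} with $P=\emptyset$ excludes 3) and, unless $\mathrm P=\mathrm{NP}$, any such algorithm. An unordered subproblem also excludes 3), by Theorem~\ref{thm:unordered}(a).
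\end{IEEEproof}

\begin{corollary}\label{cor:unicast}
The following hold for unicast instances.
\begin{enumerate}
\item[(a)] Every instance with $n\le3$ is ordered. An instance with $n=4$ is unordered iff its receivers split into two pairs, where partners know each other's messages and each pair has a member that knows nothing else. Up to relabeling, these are $9$ of the $218$ instances.
\item[(b)] For any partial order $\preceq$ on $[n]$, the instance with $A_k=\{j:k\not\preceq j\}$ is ordered.
\item[(c)] If $A_k$ is the neighborhood of $k$ in an undirected graph, the instance is ordered iff no four vertices induce a path or two disjoint edges.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
(a) A nonempty set $\Fb_k$ has at least two elements, by observation (i) in the proof of Lemma~\ref{lem:embed}. In Case~2 of that proof, (O1) gives $k,k'\in F_k\cap F_{k'}$. Then $k,k',j_1,j_2$ and a second element of $\Fb_k$ are distinct, so $n\ge5$.

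In Case~1, receiver $l$ knows some $l'\in\Fb_k$, and the nonempty set $\Fb_l$ avoids $l$ and $l'$. So $n\ge4$. If $n=4$, then $\Fb_l=\{k,k'\}$, where $k'$ is the fourth receiver. This forces $A_l=\{l'\}$, $A_k=\{k'\}$ and $\Fb_k=\{l,l'\}$, and partners know each other's messages by (i). Conversely, any such instance has $F_k=\{k,k'\}$ and $F_l=\{l,l'\}$, which violates (O1).

Each of $k'$ and $l'$ may know any of the four subsets of the other pair. This gives ten choices up to exchanging the pairs. The two choices with just one additional known message in total are isomorphic. The others are told apart by the sizes of $A_{k'}$ and $A_{l'}$ and by which of $k',l'$ knows the other's message. The total of $218$ is the number of directed graphs on four vertices \cite{fundamentals}.

(b) We first note a sufficient condition. Suppose that each receiver knows all messages incomparable with its own under $\preceq$, and that every $F_k$ is downward closed. Then every element of $\Fb_l$ lies above $l$, so $l\in\Fb_k$ implies $\Fb_l\subseteq\Fb_k$. This is (O1). Also $j\preceq j'$ implies $B_j\subseteq B_{j'}$, which gives (O2). In (b), each $A_k$ is downward closed, and a message is added to a closure only when all messages below it are present. So the condition holds.

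(c) The two excluded graphs are unordered by (a), and Corollary~\ref{cor:dichotomy} gives necessity. If neither occurs, the complement has no induced path or cycle on four vertices. By Wolk's theorem \cite{wolk}, it is the comparability graph of a rooted forest. Order the forest with ancestors below descendants, so that $A_k$ is the set of vertices incomparable with $k$.

If $i\preceq j$, then $A_i\subseteq A_j$. Hence $F_k$ contains the ancestors of $k$ and of every message added to it. An ancestor of an element of $A_k$ lies in $A_k$ or is an ancestor of $k$. So $F_k$ is downward closed, and the condition in (b) applies.
\end{IEEEproof}

\begin{example}\label{ex:five}
Consider five messages with receivers $(1|2,3)$ and $(2|1,5)$, and with receivers $3,4,5$ each knowing all messages but its own. Then $F_1=\{1,2,3\}$, $F_2=\{1,2,5\}$, and the other closures are $[5]$. The instance is ordered. With $h_k=H(X_k|X_{A_k})$, every distribution has
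\[
\Rc=\max\{h_1+h_4,\ h_1+h_5,\ h_2+h_3,\ h_2+h_4\}.
\]
Now remove message $5$ from $A_3$. No $F_k$ changes, but (O2) fails because $B_3=\{2\}$ and $B_5=\{1\}$. After this single deletion, $\Rc$ is NP-hard to approximate.
\end{example}

\begin{remark}
The constant $3/2$ in Theorem~\ref{thm:unordered}(a) cannot be increased in the general model. Consider the unordered instance
\[
(1|2,3),\ (2|1,5),\ (3|1,2,4),\ (5|1,2,4),
\]
in which nobody wants message $4$. Let $h_1,h_2,h_3,h_5$ be the entropies of the ordered instance in Example~\ref{ex:five}, and let $h=H(X_3,X_5|X_1,X_2,X_4)\ge h_3+h_5$. Then $\Lambda=\max\{h_1+h_5,h_2+h_3,h\}$. The proof that $\Rc\ge\Lambda$ used neither (O1) nor (O2), so it applies here.

Bin $X_{\{1,2\}}$, $X_{\{1,2,3\}}$ and $X_{\{1,2,5\}}$ independently at rates slightly above $R_0,R_3,R_5$. Slepian--Wolf decoding \cite{sw} succeeds if
\begin{gather*}
R_0+R_3\ge h_1,\qquad R_0+R_5\ge h_2,\\
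R_3\ge h_3,\qquad R_5\ge h_5,\qquad R_3+R_5\ge h.
\end{gather*}
If $h_3,h_5\le\Lambda/2$, take all three rates equal to $\Lambda/2$. If $h_3>\Lambda/2$, take $(R_0,R_3,R_5)=(0,\Lambda,\Lambda-h_3)$, and argue symmetrically if $h_5>\Lambda/2$. Thus $\Lambda\le\Rc\le\frac32\Lambda$ for every distribution on this instance.
\end{remark}

\begin{remark}
Theorem~\ref{thm:unordered} concerns worst-case distributions. It does not exclude exact results for restricted sources, such as the linear two-user sources of \cite{sun}, or formulas with auxiliary random variables that are hard to evaluate. We do not determine which unordered instances admit such formulas.
\end{remark}

\end{document}
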